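# Adaptive Single-Bit Sampling of Bandlimited Graph Signals: Error Bounds at Every Noise Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph signal of bandwidth $B$ on $N$ nodes, with values in $[-1,1]$, is observed through one comparator bit per node in white Gaussian noise of known variance $\sigma^2$. Goyal and Kumar obtained a mean-squared error of $O(B/N)$, with a constant that does not vanish with the noise. We allow each threshold to depend on the bits already recorded. For every graph and all $\epsilon,\mu>0$, we obtain an error of at most $(\pi/2+\epsilon)\sigma^2B/N+C\min\{B/N,\ e^{-c/\mu}+n_\mu/N\}$. Here $n_\mu$ counts the nodes whose strength (leverage score) exceeds $\mu$, and $c,C$ depend only on $\epsilon$. When all strengths are of order $B/N$, $0<\sigma\le1$ and $N/B\to\infty$, the factor $\pi/2$ is optimal, and it is attained if and only if $\log(1/\sigma)=o(N/B)$. Without feedback, comparators incur an error of order at least $\sigma B/N$ on every connected graph when $\sigma\le1$.**

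***Index Terms*—graph signal processing, quantization, adaptive thresholds, minimax estimation**

## I. Introduction

Data on a sensor network are often modeled as a bandlimited graph signal [1]. If such a signal is sampled with full precision in white noise of variance $\sigma^2$, low-pass filtering gives a mean-squared error (MSE) of $\sigma^2B/N$. Goyal and Kumar [2], following the precision indifference principle of Kumar and Prabhakaran [3], showed that one dithered bit per node gives an MSE of $O(B/N)$. Their noise and dither together must be comparable to the signal range, so the bound is of order $(1+\sigma^2)B/N$. The loss relative to full precision is therefore unbounded as $\sigma\to0$.

Better rates are known in other settings. For a scalar mean, adaptive thresholds asymptotically lose only the factor $\pi/2$, and this is optimal [4]. Asymptotically efficient recursions exist in fixed dimension [5], and the same factor appears in the sign-of-innovations Kalman filter under a Gaussian approximation [6]. Finite-sample rates, including a logarithmic cost of localization, are known for repeated samples of one mean [7], [8]. For random Gaussian measurement vectors, adaptive thresholds give exponential error decay down to the noise level [9]. On graphs, online sign sampling has been used to recover the direction of a signal [10]. Noise shaping gives polynomial error decay [11], [12], with an encoder that uses unquantized values from other nodes. In our problem the measurement vectors are dictated by the graph, each can be used once, and the dimension may be proportional to their number.

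*Main contributions:* We keep the signal class, the noise and the single comparator per node of [2]. The one added ability is that the dither may depend on earlier bits.

(i) On every graph and at every noise level, we achieve
$$\mathrm{MSE}\le\Big(\frac\pi2+\epsilon\Big)\frac{\sigma^2B}{N}+C_\epsilon\min\Big\{\frac BN,\ e^{-c_\epsilon/\mu}+\frac{n_\mu}{N}\Big\},\tag{1}$$
where $\mu>0$ is arbitrary and $n_\mu$ is the number of nodes of strength above $\mu$ (Theorem 2). This is never worse in order than the bound of [2]. If all strengths are $O(B/N)$, the remainder is $e^{-\Omega(N/B)}$, with no logarithmic factor in $N$ or $B$. To our knowledge, no such bound was known for a general fixed design.

(ii) The bound $O(\sigma^2B/N+e^{-c/\mu}+n_\mu/N)$ holds for independent symmetric noise of unknown law, given only a quantile bound $\sigma$ (Theorem 1).

(iii) We prove lower bounds for every graph (Theorem 3). They show that the factor $\pi/2$ and the exponential form of the remainder are optimal when the strengths are of order $B/N\to0$ and $\sigma\le1$. They also show that, on connected graphs, comparators need feedback to reach the order $\sigma^2B/N$ as $\sigma\to0$.

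*Outline:* Sec. II fixes notation and Sec. III gives the model. The algorithm is analyzed in Sec. IV, and the lower bounds are proved in Sec. V. Sec. VI concludes.

## II. Review of Graph Signal Processing

Consider an undirected graph on the nodes $1,\dots,N$. Let the columns of $\mathbf U\in\mathbb R^{N\times B}$ be orthonormal eigenvectors of its Laplacian for the $B$ smallest eigenvalues. A signal $g$ is *bandlimited* if $g=\mathbf U\theta$ for some $\theta\in\mathbb R^B$. The ideal low-pass filter is $\mathbf P=\mathbf U\mathbf U^T$.

Write $v_j^T$ for row $j$ of $\mathbf U$. Then
$$g_j=v_j^T\theta,\qquad \sum_jv_jv_j^T=I .$$
Following [2], the *strength* of node $j$ is $\ell_j=\|v_j\|^2$. The strengths lie in $[0,1]$ and sum to $B$. Put
$$n_\mu=\#\{j:\ell_j>\mu\},\qquad \bar\ell=\frac1B\sum_j\ell_j^2,\qquad \ell_{\min}=\min_j\ell_j .$$
On a vertex-transitive graph, such as a cycle or a torus, every strength equals $B/N$ provided the band does not split an eigenspace.

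Functions of symmetric matrices are defined spectrally, and logarithms are natural unless a base is shown. The map $\mathrm{clip}$ projects each coordinate onto $[-1,1]$.

## III. Signal and Sampling Model

The signal $g$ is bandlimited with $\|g\|_\infty\le1$, so $\|\theta\|^2\le N$. Node $j$ holds one sample $g_j+W_j$. Unless stated otherwise, the $W_j$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma$ is known.

A *comparator scheme* reads nodes one after another, each at most once. Node $j$ returns
$$X_j=\begin{cases}+1,& g_j+W_j>\tau_j,\\ -1,&\text{otherwise.}\end{cases}$$
The next node and its threshold $\tau_j$ may depend on the graph, the earlier bits and independent auxiliary randomness. The scheme has *no feedback* if the thresholds do not depend on the bits. In [2], $-\tau_j$ is an independent Gaussian dither.

For the lower bounds we also consider *general single-bit schemes*, in which $(\tau_j,\infty)$ is replaced by any Borel set chosen in the same way.

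The error of an estimate $\hat G$ is
$$\mathrm{MSE}=\sup_g\ \frac1N\,\mathbb E\|\hat G-g\|^2 .$$

## IV. The Algorithm for Signal Estimation

The algorithm has three stages. A recursion on a small fraction of the nodes tracks both the signal and the size of its own error. A second small group of nodes removes rare large errors. The remaining nodes then compare their samples with the resulting prediction.

Fix $\mu\in(0,1]$. Call node $j$ *light* if $\ell_j\le\mu$, and let $\mathcal L$ be the set of light nodes. For a node set $S$, write $A_S=\sum_{j\in S}v_jv_j^T$. The matrix $A_0=I-A_{\mathcal L}$ satisfies
$$\|A_0\theta\|^2\le\theta^TA_0\theta\le n_\mu .\tag{2}$$
A *$p$-subset*, $0<p<1$, contains each light node independently with probability $p$.

### A. Interpolation from a random subset

When $B$ is large, $A_S$ may have outlying eigenvalues even for small $\mu$. However, a fixed signal has little energy in those directions. The proof is a Bernoulli version of the standard bound for creation and annihilation operators on polynomials of bounded degree.

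**Proposition 1.** *Let $S$ be a $p$-subset and $Z=A_S-pA_{\mathcal L}$.*

*(a) Let $0<\delta\le1$, and let $\Pi$ be the spectral projector of $Z$ for eigenvalues outside $[-\delta,\delta]$. Then $\mathbb E\|\Pi\theta\|^2\le3e^{-\delta^2/(12\mu)}\|\theta\|^2$.*

*(b) Let $p\le1/4$, and let $\Pi'$ be the spectral projector of $A_S$ for eigenvalues above $1/2$. Then $\mathbb E\|\Pi'\theta\|^2\le2e^{-1/(512\mu)}\|\theta\|^2$.*

*Proof.* Let $\xi_j$ be the indicator of $j\in S$. For an integer $0\le m\le1/\mu$, let $\mathcal P_m$ be the space of $\mathbb R^B$-valued polynomials of degree at most $m$ in the $\xi_j$, with squared norm $\mathbb E\|w\|^2$.

Take $w\in\mathcal P_m$ of unit norm. For $j\in\mathcal L$, write $w=w_j^0+(\xi_j-p)w_j^1$, where $w_j^0,w_j^1$ do not depend on $\xi_j$. Jensen's inequality and the orthogonal expansion in products of the $\xi_j-p$ give, respectively,
$$\sum_j\mathbb E(v_j^Tw_j^0)^2\le1,\qquad p(1-p)\sum_j\mathbb E\|w_j^1\|^2\le m .$$
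Moreover,
$$\mathbb E\,w^TZw=p(1-p)\sum_{j\in\mathcal L}\mathbb E\big[2(v_j^Tw_j^0)(v_j^Tw_j^1)+(1-2p)(v_j^Tw_j^1)^2\big].$$
By Cauchy–Schwarz, the absolute value is at most $\sqrt{m\mu}+m\mu\le2\sqrt{m\mu}$.

Thus multiplication by $Z$, followed by orthogonal projection onto $\mathcal P_m$, is a self-adjoint operator on $\mathcal P_m$ of norm at most $2\sqrt{m\mu}$. For $A_S$ the corresponding norm is at most $p+2\sqrt{m\mu}$. Starting from the constant polynomial $\theta$, the projection has no effect during the first $m$ multiplications. Hence
$$\mathbb E\|Z^m\theta\|^2\le(4m\mu)^m\|\theta\|^2,\qquad \mathbb E\|A_S^m\theta\|^2\le(p+2\sqrt{m\mu})^{2m}\|\theta\|^2 .$$
For (a), use $\|\Pi\theta\|\le\delta^{-m}\|Z^m\theta\|$ with $m=\lfloor\delta^2/(12\mu)\rfloor$, which gives the factor $3^{-m}$. For (b), use $\|\Pi'\theta\|\le2^m\|A_S^m\theta\|$ with $m=\lfloor1/(256\mu)\rfloor$, which gives $(9/16)^m$. □

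For a $p$-subset $S$ and $0<\delta\le p/2$, put $M=A_S+pA_0=pI+Z$. Let $\bar M$ be obtained from $M$ by raising all eigenvalues below $p-\delta$ to $p-\delta$. Define the interpolator $R:\mathbb R^S\to\mathbb R^N$ by
$$Ry=\mathbf U\bar M^{-1}\sum_{j\in S}y_jv_j .$$

**Proposition 2.** *We have $RR^T\preceq\mathbf P/(p-\delta)$. Each column of $R$ has squared norm at most $\mu/(p-\delta)^2$. If $g_S$ is the restriction of $g$ to $S$, then*
$$\mathbb E\|Rg_S-g\|^2\le6Ne^{-\delta^2/(12\mu)}+8n_\mu .$$

*Proof.* The first two claims follow from $A_S\preceq\bar M$ and $\bar M\succeq(p-\delta)I$. For the third, write
$$g-Rg_S=\mathbf U\big[(I-\bar M^{-1}M)\theta+p\bar M^{-1}A_0\theta\big].$$
The two terms have norms at most $\|\Pi\theta\|$ and $2\|A_0\theta\|$. Apply Proposition 1(a) and (2). □

### B. The tracking recursion

In this subsection we assume only that the $W_j$ are independent and symmetric, and that for a known $\eta>0$,
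$$\Pr(|W_j|>\eta)\le1/8\quad\text{for all }j.\tag{3}$$
Within the recursion, all amplitudes are measured in units of $\eta$. Thus (3) holds with bound $1$, while $\|\theta\|^2\le N/\eta^2$ and $\theta^TA_0\theta\le n_\mu/\eta^2$.

The recursion maintains an estimate $\hat\theta$ and a matrix $H\succ0$, as in recursive least squares with forgetting. Bits that indicate a large error decrease $H$. This borrows from Jayant's adaptive step size [13] and Shor's space dilation [14]. Our potential combines the inverse barrier of [15] with the trace exponential used in matrix concentration.

Let $\beta=10^{-3}$, $\gamma=\beta/80$ and $0<T\le1/12$. For $0\le t\le3T$ and $h>0$, define
$$h_t=\mu+\gamma(t-T)_+,\qquad \rho_t=\frac{\gamma}{h_t},\qquad k(h)=\frac1h+\frac1\mu,$$
$$f_t(h)=\frac\mu h\,e^{(h_t-h)/\mu},\qquad \psi_t(h)=-f_t'(h)=k(h)f_t(h).$$

Give each light node an independent exponential time $t_j$ of mean one. Let $S_t=\{j\in\mathcal L:t_j\le t\}$ and $\mathcal U_t=\mathcal L\setminus S_t$. Let $\Pi'_t$ be the spectral projector of $A_{S_t}$ for eigenvalues above $1/2$, and put $D_t=A_0+\Pi'_t$. Since $A_{S_t}\preceq\frac12I+\Pi_t'$,
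$$A_{\mathcal U_t}+D_t\succeq\tfrac12I.\tag{4}$$

**Definition 1.** *Start from $\hat\theta=0$ and $H=\mu I$, and run until time $3T$. Between readings, let*
$$\dot H=-\rho_tH+\beta D_t,\qquad \dot{\hat\theta}=-\beta H^{-1}D_t\hat\theta .$$
*At any time $t$, set*
$$s_j=v_j^TH^{-1}v_j,\quad y_j=v_j^T\psi_t(H)v_j,\quad a_j=\frac{\beta}{1+s_j},\quad r_j=2\sqrt{1+y_j}.$$
*At time $t_j$, read node $j$ with one of two queries, chosen by a fair coin.*

- *Location query. Use $\tau_j=v_j^T\hat\theta+r_ju$, with $u$ uniform on $[-1,1]$. Add $5a_jr_jX_jH^{-1}v_j$ to $\hat\theta$.*
- *Scale query. Use $\tau_j=v_j^T\hat\theta+r_ju$, with $u$ uniform on $\{-1,1\}$. If $X_j=u$ (an alarm), subtract $3a_jv_jv_j^T$ from $H$. Otherwise add $a_jv_jv_j^T$ to $H$.*

The matrix $H$ stays positive definite because $3a_js_j\le3\beta<1$. Between readings, $D_t$ is constant and the flow is linear in $(H,H\hat\theta)$ with a closed-form solution. The main cost per bit is two $B\times B$ eigendecompositions.

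For the analysis, put
$$z=\theta-\hat\theta,\qquad x_j=v_j^Tz,\qquad \Psi_t=\operatorname{tr}f_t(H),\qquad V_t=z^THz+\Psi_t .$$

**Proposition 3.** *Given the past, the expected change in $V_t$ caused by reading an unread light node $j$ is at most*
$$-\frac{a_j}{8}x_j^2-\frac{\beta}{8\mu}v_j^Tf_t(H)v_j+4\rho_t\ell_j .$$

*Proof.* We drop the index $j$, and the index $t$ on $f$ and $\psi$.

*Step 1: rank-one changes of $H$.* For $|\lambda|\le3a$, let $y(\lambda)=v^T\psi(H+\lambda vv^T)v$. Then
$$\frac{d}{d\lambda}\operatorname{tr}f(H+\lambda vv^T)=-y(\lambda).$$
For $h\le h'$,
$$1\ge\frac{\psi(h')}{\psi(h)}\ge\Big(\frac h{h'}\Big)^2e^{-(h'-h)/\mu}\ge1-2(h'-h)k(h').$$
So the divided difference satisfies $|\psi^{[1]}(h,h')|\le2\psi(h)k(h')$.

Let $\nu_i$ be the eigenvalues of $H+\lambda vv^T$, and let $c_i$ be the coordinates of $v$ in an orthonormal eigenbasis. The Daleckii–Krein formula [16] gives $y'(\lambda)=\sum_{i,i'}\psi^{[1]}(\nu_i,\nu_{i'})c_i^2c_{i'}^2$. Therefore
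$$|y'(\lambda)|\le4y(\lambda)\Big(\frac\ell\mu+\frac{s}{1+\lambda s}\Big)\le8(1+s)\,y(\lambda).$$
Since $24a(1+s)=24\beta$, we obtain $0.9y\le y(\lambda)\le1.1y$.

*Step 2: the scale query.* The alarm probability is $\alpha=\frac12\Pr(x+W\notin(-r,r])\le\frac12$. By Step 1, the expected change of $V$ satisfies
$$\Delta_{\rm sc}\le a\big[(1-4\alpha)x^2+(4.2\alpha-0.9)y\big].$$
Since $r\ge2$, (3) gives $\alpha\le1/16$ if $|x|<r/2$, and $\alpha\ge7/16$ if $|x|>2r$. Thus
$$\frac{\Delta_{\rm sc}}a\le\begin{cases}x^2-0.6y,&|x|<r/2,\\ x^2+1.2y,&r/2\le|x|\le2r,\\ -\frac34x^2+1.2y,&|x|>2r.\end{cases}$$

*Step 3: the location query.* Here $\mathbb EX=m(x):=\mathbb E\,\mathrm{clip}((x+W)/r)$. The function $m$ is odd and nondecreasing, with slope at least $7/(8r)$ on $(-r/2,r/2)$. With $\omega=|x|\min(|x|,r/2)$, the expected change of $V$ is
$$\Delta_{\rm loc}=-10\,a\,r\,x\,m(x)+25a^2r^2s\le-8a\omega+100a^2s(1+y).$$
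In the three ranges of Step 2 we have, respectively, $\omega=x^2$, $\omega\ge\max(x^2/4,y)$ and $\omega\ge y$. In each case
$$\Delta_{\rm sc}+\Delta_{\rm loc}\le-\frac a2(x^2+y)+100a^2s(1+y).$$

For $h\le h_t$ we have $\psi(h)\ge1/h$. Hence $1/h\le\psi(h)+1/h_t$ for all $h$, and $s\le y+\ell/h_t$. Using $a\le\beta$ and $as\le\beta$,
$$100a^2s(1+y)\le200\beta ay+100\beta^2\ell/h_t=0.2\,ay+8\rho_t\ell .$$
The average of the two changes is therefore at most $-\frac a8(x^2+y)+4\rho_t\ell$.

*Step 4: a lower bound on $ay$.* We may assume $v\ne0$. Both $f$ and $k$ are decreasing. Chebyshev's association inequality, applied to the spectral measure of $H$ at $v/\|v\|$, gives
$$y\ge v^Tf(H)v\,\Big(\frac1\mu+\frac s\ell\Big)\ge\frac{1+s}\mu\,v^Tf(H)v .$$
Thus $ay\ge(\beta/\mu)\,v^Tf(H)v$, which completes the proof. □

Draw $t^*$ uniformly from $[2T,3T]$, independently of everything else. In the original units, the *pilot estimate* is $\tilde G_j=\mathrm{clip}(\eta\,v_j^T\hat\theta(t^*))$.

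**Proposition 4.** *Assume (3) and $\eta^2\ge e^{-\gamma T/(2\mu)}$. Then, with $C_T$ depending only on $T$,*
$$\mathbb E\sum_{j\in\mathcal U_{3T}}(\tilde G_j-g_j)^2\le C_T\big(\eta^2B+Ne^{-\gamma T/\mu}+n_\mu\big).$$

*Proof.* Between readings,
$$\frac d{dt}z^THz=-\rho_tz^THz+\beta\theta^TD_t\theta-\beta\hat\theta^TD_t\hat\theta,$$
$$\dot\Psi_t=\frac{\dot h_t}\mu\Psi_t+\rho_t\operatorname{tr}\big(H\psi_t(H)\big)-\beta\operatorname{tr}\big(D_t\psi_t(H)\big).$$
For $h\le2h_t$ we have $h\psi_t(h)\le3h_tf_t(h)/\mu$. For $h>2h_t$ we have $h\psi_t(h)=(1+\mu/h)e^{(h_t-h)/\mu}\le1$. Also $\psi_t\ge f_t/\mu$. Hence
$$\dot\Psi_t\le\frac{4\gamma}\mu\Psi_t+\rho_tB-\frac\beta\mu\operatorname{tr}\big(D_tf_t(H)\big).$$

Each node of $\mathcal U_t$ is read at rate one, so we add the bounds of Proposition 3 over $j\in\mathcal U_t$. By (4), the negative terms involving $f_t(H)$ total at most
$$-\frac{\beta}{16\mu}\Psi_t=-\frac{5\gamma}{\mu}\Psi_t .$$
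There are at most $N$ readings, and $H$, $H^{-1}$ and $\hat\theta$ are bounded by deterministic constants on $[0,3T]$. Dynkin's formula therefore applies. Since $\rho_t\le\gamma/\mu$, for almost every $t$,
$$\frac d{dt}\mathbb EV_t\le-\rho_t(\mathbb EV_t-5B)+\beta\,\mathbb E\,\theta^TD_t\theta-\frac\beta8\,\mathbb E\sum_{j\in\mathcal U_t}\frac{x_j^2}{1+s_j}.\tag{5}$$

Let $\Gamma=B+\eta^{-2}(Ne^{-\gam}
{}^{}$ be abbreviated as follows:
$$\Gamma=B+\eta^{-2}\big(Ne^{-\gamma T/\mu}+n_\mu\big).$$
The set $S_t$ is a $p$-subset with $p\le1/4$. So (2) and Proposition 1(b) give $\mathbb E\,\theta^TD_t\theta\le2\Gamma$. Initially $V_0=\mu\|\theta\|^2+B$, and $\rho_t=\gamma/\mu$ on $[0,T]$. Grönwall's inequality yields
$$\mathbb EV_t\le5B+\mu\|\theta\|^2e^{-\gamma T/\mu}+2\beta t\Gamma\le6\Gamma,\qquad T\le t\le3T.\tag{6}$$
On $[2T,3T]$ we have $\rho_t\le1/T$. Integrating (5) over this interval and using $V_t\ge0$, we obtain at time $t^*$
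$$\mathbb E\sum_{j\in\mathcal U_{t^*}}\frac{x_j^2}{1+s_j}\le\frac{96\,\Gamma}{\beta T}.\tag{7}$$
Since $\mathcal U_{3T}\subseteq\mathcal U_{t^*}$, the nodes with $s_j\le2$ contribute at most $288\eta^2\Gamma/(\beta T)$ to the claimed sum.

It remains to count the light nodes with $s_j>2$. For $t\ge2T$, considering $h\le\mu$ and $h>\mu$ separately gives
$$\frac1h\le\frac1\mu+\frac{e^{-\gamma T/\mu}}\mu f_t(h).$$
Hence $s_j\le1+\mu^{-1}e^{-\gamma T/\mu}v_j^Tf_t(H)v_j$ at every light node. The number with $s_j>2$ is therefore at most $\mu^{-1}e^{-\gamma T/\mu}\Psi_t$. By (6) and the assumption on $\eta$, its expectation is at most $12\eta^2\Gamma/(\gamma T)$. Each such node contributes at most $4$, because of clipping. □

### C. The error bounds

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. For every graph, every $B$, and all $\sigma\ge0$ and $\mu>0$, there is a comparator scheme with*
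$$\mathrm{MSE}\le C\Big(\frac{\sigma^2B}N+e^{-c/\mu}+\frac{n_\mu}N\Big)$$
*whenever the $W_j$ are independent and symmetric with $\Pr(|W_j|>\sigma)\le1/8$. The noise laws may be unknown and may differ between nodes.*

*Proof.* For $\mu>1$, the zero estimate suffices. Otherwise, run the recursion with $T=1/12$ and $\eta=\max\{\sigma,e^{-\gamma T/(4\mu)}\}$. The set $S=\mathcal U_{3T}$ is an $e^{-1/4}$-subset. Let $R$ be its interpolator with $\delta=1/4$, and output $R\tilde G_S$. The error is $(Rg_S-g)+R(\tilde G_S-g_S)$. Propositions 2 and 4 bound the two terms. □

For Gaussian noise, two more rounds give the sharp leading constant. The first uses inverse-density weighting of a threshold bit, as in [17]. The second is a one-step sign correction, as in the scalar problem [4].

**Theorem 2.** *For each $\epsilon>0$, there are $c_\epsilon,C_\epsilon>0$ with the following property. For every graph, every $B$, every $\mu>0$, and white Gaussian noise of any known variance $\sigma^2\ge0$, there is a comparator scheme satisfying (1).*

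*Proof.* We give one scheme for each term of the minimum in (1). The choice between them does not depend on the data.

*The term $B/N$.* We use the iteration of [2] and keep track of its constant. Take independent $\mathcal N(0,1)$ thresholds. Let $F$ be the distribution function of $\mathcal N(0,1+\sigma^2)$, and put $Y=(X+1)/2$. The map
$$w\mapsto\mathrm{clip}\,\mathbf P\big(w+(Y-F(w))/F'(0)\big)$$
is a contraction of $[-1,1]^N$ with ratio $1-F'(1)/F'(0)$. It moves $g$ by at most $\|\mathbf P(Y-F(g))\|/F'(0)$. Its fixed point $\hat G$ therefore satisfies $\|\hat G-g\|\le\|\mathbf P(Y-F(g))\|/F'(1)$. Hence
$$\mathbb E\|\hat G-g\|^2\le\frac{B}{4F'(1)^2}=\frac\pi2(1+\sigma^2)e^{1/(1+\sigma^2)}B\le\frac\pi2(\sigma^2+3)B .$$

*The exponential term.* Assume $\epsilon\le1/8$ and set $T=\epsilon/3$. Let $c_0\le\gamma T/4$ be a positive constant, depending on $\epsilon$, to be fixed at the end. If $\mu>c_0$, the zero estimate suffices. If $\sigma<e^{-c_0/\mu}$, Theorem 1 with quantile bound $2\sigma$ suffices. In the remaining case, the integer $K=\lceil\log_2(2+1/\sigma)\rceil$ satisfies
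$$\mu K\le5c_0\le1.\tag{8}$$
Below, $c$ and $C$ depend only on $\epsilon$ and not on $c_0$. Write $Q=Ne^{-c/\mu}+n_\mu$.

*Stage 1.* Run the recursion with $\eta=2\sigma$. Split the unread light nodes into
$$S'=\{j\in\mathcal L:\epsilon<t_j\le2\epsilon\},\qquad S''=\{j\in\mathcal L:t_j>2\epsilon\}.$$
These are random subsets with densities $p'\ge\epsilon/2$ and $p''\ge1-2\epsilon$. Let $R'$ and $R''$ be their interpolators, with $\delta=p'/2$ and $\delta=\epsilon$ respectively. The pilot errors $e_j=g_j-\tilde G_j$ satisfy $|e_j|\le2$, and Proposition 4 gives
$$\mathbb E\sum_{j\in S'}e_j^2\le C(\sigma^2B+Q).\tag{9}$$

*Stage 2.* Let $q_i$ be the centered Cauchy density of scale $b_i=2^i\sigma$, so that $1/q_i(u)=\pi(b_i+u^2/b_i)$. Put
$$q=\frac12q_0+\frac1{2K}\sum_{i=1}^Kq_i .$$
For each $j\in S'$, draw $u_j$ independently from $q$, use the threshold $\tilde G_j+u_j$, and form
$$Y_j=\frac{\mathbb 1(X_j=1)-\mathbb 1(u_j<0)}{q(u_j)} .$$
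Condition on Stage 1 and on all the times $t_j$. The $Y_j$ are then independent. Integrating over $u_j$ first gives
$$\mathbb EY_j=e_j,\qquad \mathbb E|Y_j|^m=\mathbb E\int_0^{|e_j+W_j|}q(u)^{1-m}\,du .$$
If $|e_j|\le\sigma$, the bound $q\ge q_0/2$ gives $\mathbb EY_j^4\le C\sigma^4$. If $|e_j|>\sigma$, some $1\le i\le K$ has $|e_j|/2\le b_i\le2|e_j|$. The bound $q\ge q_i/(2K)$ then gives $\mathbb EY_j^2\le CKe_j^2$.

Set $G'=\mathrm{clip}\,R'(\tilde G_{S'}+Y)$. Split $Y-e_{S'}=\zeta^{(1)}+\zeta^{(2)}$, where $\zeta^{(1)}$ keeps the coordinates with $|e_j|\le\sigma$ and $\zeta^{(2)}$ keeps the others. Before clipping, the error is $w^{(1)}+w^{(2)}$, where
$$w^{(1)}=R'\zeta^{(1)},\qquad w^{(2)}=R'\zeta^{(2)}+(R'g_{S'}-g).$$
By Proposition 2, row $i$ of $R'$ has squared norm at most $C\ell_i$, and each column has squared norm at most $C\mu$. The coordinates of $\zeta^{(1)}$, and those of $\zeta^{(2)}$, are conditionally independent and centered. Removing the conditioning and using (8) and (9),
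$$\mathbb E\big(w_i^{(1)}\big)^4\le C\sigma^4\ell_i^2,\qquad \mathbb E\|w^{(2)}\|^2\le C(\mu K\sigma^2B+Q).\tag{10}$$

*Stage 3.* Read each $j\in S''$ with threshold $G'_j$, and output
$$\hat G=R''\big(G'_{S''}+\sigma\sqrt{\pi/2}\,X_{S''}\big).$$
Condition on the first two stages and all the times. The entries in parentheses are independent, with variances at most $\pi\sigma^2/2$. Their means are $g_j-\chi(g_j-G_j')$, where
$$\chi(x)=\int_0^x\big(1-e^{-u^2/(2\sigma^2)}\big)\,du .$$
The function $\chi$ is odd, nondecreasing and 1-Lipschitz, and $|\chi(x)|\le x^2/\sigma$. Clipping does not increase the error at any node, so
$$|\chi(g_j-G'_j)|\le\big(w_j^{(1)}\big)^2/\sigma+|w_j^{(2)}| .$$
By (10) and $\sum_{j\in\mathcal L}\ell_j^2\le\mu B$, the expected sum of these squared biases over $S''$ is at most $C(\mu K\sigma^2B+Q)$.

Proposition 2 gives $\|R''\|^2\le2$ and $\|R''\|_F^2\le B/(1-3\epsilon)$, and it also bounds $R''g_{S''}-g$. The conditional bias–variance decomposition now yields
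$$\mathbb E\|\hat G-g\|^2\le\frac{\pi\sigma^2B}{2(1-3\epsilon)}+C\mu K\sigma^2B+CQ .$$
Choose $c_0$ so that $5Cc_0\le\epsilon$, and apply (8). Rescaling $\epsilon$ gives (1). □

## V. Lower Bounds

Fisher information bounds for quantized data are used in [4], [18], and the division between localization and refinement appears in [7]. To apply these ideas on every graph, we construct a smooth prior on the bounded bandlimited signals.

We use two standard inequalities. Let $\theta\in\mathbb R^B$ have a compactly supported $C^1$ density $\varpi$ with $J=\mathbb E\|\nabla\log\varpi\|^2<\infty$. For a smooth model with Fisher matrix $\mathcal I(\theta)$, the van Trees inequality [19] states that every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{B^2}{J+\mathbb E\operatorname{tr}\mathcal I(\theta)}.$$
Stam's inequality [20] states that the differential entropy of $\theta$ is at least $\frac B2\log(2\pi eB/J)$.

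**Theorem 3.** *Consider any graph, white Gaussian noise with $\sigma>0$, and any general single-bit scheme. Put $\mathcal R=(N/B)\,\mathrm{MSE}$ and $\log_+=\max(\log,0)$. Then*
$$\mathcal R\ge\frac{4^{-N/B}}{35},\tag{11}$$
$$\frac1{\mathcal R}\le35\sqrt{\bar\ell}+\frac2{\pi\sigma^2}\Big(1-\frac{\ell_{\min}}4\log_+\frac1{35\mathcal R}\Big).\tag{12}$$
*If the graph is connected, every comparator scheme without feedback satisfies*
$$\mathcal R\ge\frac{\sigma}{2+140\sigma},\tag{13}$$
*even when the decoder knows the thresholds.*

*Proof.* Projecting the estimate onto the band does not increase its error, so it suffices to consider estimation of $\theta$. We may also assume that every node is read.

*The prior.* For $\lambda>0$, take
$$\varpi(\theta)\propto e^{-\lambda\|\theta\|^2/2}\prod_j\big(1-(v_j^T\theta)^4\big)_+^2 .$$
This density is supported on admissible signals and has a Lipschitz gradient. The function $b(x)=-2\log(1-x^4)$ satisfies $0\le b''(x)\le32x^2/(1-x^4)^2$ on $(-1,1)$. Integration by parts gives
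$$J=\lambda B+\sum_j\ell_j\,\mathbb E\,b''(g_j).$$
For $v_j\ne0$, the density of $g_j$ has the form $(1-x^4)_+^2m_j(x)$. Marginals preserve log-concavity [21], so $m_j$ is even and nonincreasing in $|x|$. Hence
$$\mathbb E\,b''(g_j)\le32\int_{-1}^1x^2m_j\le256\int_{-1/2}^{1/2}x^2m_j\le300\,\mathbb Eg_j^2 .$$
A $\lambda$-strongly log-concave density has covariance at most $I/\lambda$ [21]. Thus $\mathbb Eg_j^2\le\ell_j/\lambda$. Taking $\lambda=\sqrt{300\bar\ell}$ gives
$$J\le35\sqrt{\bar\ell}\,B\le35B.\tag{14}$$

*Mutual information.* Let $\mathsf I$ be the mutual information between $\theta$ and the bits, given the auxiliary randomness. The conditional entropy of $\theta$ given the data is at most $\frac B2\log(2\pi e\mathcal R)$. Stam's inequality and (14) give
$$\mathsf I\ge\frac B2\log_+\frac1{35\mathcal R}.\tag{15}$$
Since $\mathsf I\le N\log2$, this proves (11).

Let $p_j$ be the probability that node $j$ returns $+1$, given $\theta$ and the past. Put $d_j=(2p_j-1)^2$. The entropy of this bit is at least $\log2-d_j$, so the chain rule gives
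$$\mathsf I\le\sum_j\mathbb Ed_j.\tag{16}$$

*Fisher information.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and write $p_j=\Phi(u)$. Among sets of a given Gaussian measure, a half-line maximizes the absolute value of the first moment. Thus $|\partial p_j/\partial g_j|\le\phi(u)/\sigma$.

Pólya's inequality [22] states that $4\Phi(u)(1-\Phi(u))\ge e^{-2u^2/\pi}$. The Fisher information of the bit about $g_j$ is therefore at most
$$\frac2{\pi\sigma^2}\frac{e^{-u^2}}{1-d_j}\le\frac2{\pi\sigma^2}(1-d_j)^{\pi/2-1}\le\frac2{\pi\sigma^2}\Big(1-\frac{d_j}2\Big).\tag{17}$$
A constant bit has zero information and satisfies the final bound as well. Fisher information adds along the sequence of readings, so (16) gives
$$\mathbb E\operatorname{tr}\mathcal I(\theta)\le\frac2{\pi\sigma^2}\sum_j\ell_j\Big(1-\frac{\mathbb Ed_j}2\Big)\le\frac2{\pi\sigma^2}\Big(B-\frac{\ell_{\min}\mathsf I}2\Big).$$
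The van Trees inequality, (14) and (15) now give (12).

*No feedback.* On a connected graph, constant signals are bandlimited. Take $g=t\mathbf 1+\mathbf U\theta/2$, where $\theta\sim\varpi$ and $t$ is independent and uniform on $[-1/2,1/2]$. Reveal $t$ to the decoder. The prior information of $\theta/2$ is at most $140B$.

For a comparator, $u=(g_j-\tau_j)/\sigma$, and without feedback $\tau_j$ is independent of $(t,\theta)$. By Pólya's inequality, the average over $t$ of the first expression in (17) is at most
$$\frac2{\pi\sigma}\int_{\mathbb R}e^{-(1-2/\pi)u^2}\,du\le\frac2\sigma .$$
The van Trees inequality gives (13). □

Applying (12) with the combined variance of noise and dither shows that the order $B/N$ in [2] cannot be improved, on any graph, by changing only the decoder. With feedback, the preceding theorems determine when the factor $\pi/2$ is reached.

**Corollary 1.** *Fix $\kappa\ge1$. Consider a sequence of graphs, bandwidths and known Gaussian noise levels such that $n=N/B\to\infty$, $0<\sigma\le1$, and $1/(\kappa n)\le\ell_j\le\kappa/n$ for all $j$. Let $\mathrm{MSE}^*$ be the infimum of the error over comparator schemes, or over general single-bit schemes. In either case there are universal $c,C>0$ such that*
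$$c\Big(\frac{\sigma^2}n+e^{-Cn}\Big)\le\mathrm{MSE}^*\le C\Big(\frac{\sigma^2}n+e^{-cn/\kappa}\Big).$$
*Moreover, $\liminf\mathrm{MSE}^*/(\sigma^2/n)\ge\pi/2$, and*
$$\frac{\mathrm{MSE}^*}{\sigma^2B/N}\to\frac\pi2\quad\Longleftrightarrow\quad\log\frac1\sigma=o\Big(\frac NB\Big).$$

*Proof.* The first display follows from (11), (12), and Theorem 2 with $\mu=\kappa/n$. Since $\bar\ell\le\kappa/n\to0$, (12) also gives the lower limit $\pi/2$.

If $\log(1/\sigma)=o(n)$, then $e^{-c_\epsilon n/\kappa}=o(\sigma^2/n)$ for each fixed $\epsilon$. Theorem 2 gives the limit $\pi/2$.

Conversely, suppose the ratio tends to $\pi/2$, and choose schemes with $\mathcal R/\sigma^2\to\pi/2$. Eventually $\mathcal R\le2\sigma^2$. Multiplying (12) by $\pi\sigma^2/2$ gives
$$\frac1{4\kappa n}\log_+\frac1{70\sigma^2}\to0,$$
and hence $\log(1/\sigma)=o(n)$. □

## VI. Conclusions

With thresholds chosen from earlier bits, one comparator reading per node estimates a bounded bandlimited graph signal in known Gaussian noise with error $(\pi/2+\epsilon)\sigma^2B/N$, plus a remainder that does not depend on the noise. The remainder is $O(B/N)$ on every graph. It is exponentially small in $N/B$ when all node strengths are $O(B/N)$. Under the assumptions of Corollary 1, the leading constant and the oversampling needed to reach it are both optimal.

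Our constant in the exponent is small and does not match (11). The exact exponent, and the exact remainder for graphs with very unequal node strengths, are not determined here.
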